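# A Quadratic Barrier for Blocked Gibbs Samplers in Gaussian-Design Logistic Regression, and How Skinny Gibbs Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous spike and slab priors, the horseshoe and many other shrinkage priors are mixtures of centered Gaussian distributions. They are usually fitted by a Gibbs sampler that redraws all $p$ coefficients given their prior variances. We prove a lower bound on the number of iterations that does not depend on the choice of prior.

The setting is logistic regression with $n$ observations, independent standard Gaussian covariates and $n\le p\le e^n$. From a cold start, the sampler needs at least order $p/(n^2b^2\log^2p)$ iterations to locate a randomly placed variable whose coefficient has size $b\in[n^{-1/2},1]$. With exact conditional draws this holds for every such prior. With the usual data augmentations it holds when the initial prior variances are at most polynomial in $p$. If $nb^2$ is polylogarithmic in $p$ and an iteration costs $np$, the total cost is quadratic in $p$, up to logarithms.

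The proof shows that a blocked draw can be simulated by multiplying the design matrix, and never its transpose, by about $n$ vectors. We also bound autocorrelations at stationarity. In contrast, for $p$ polynomial in $n$, a range of weak signals and suitable tuning, the Pólya-Gamma form of Skinny Gibbs selects the true model within $O(\log p)$ sweeps.

*Keywords:* Gibbs Sampling; Shrinkage Priors; Mixing Time; Lower Bounds; Variable Selection; Logistic Regression

## 1 Introduction

Many priors for high dimensional regression are Gaussian conditionally on a hyperparameter. Examples include the continuous spike and slab prior (George and McCulloch 1993), the Bayesian Lasso (Park and Casella 2008), the horseshoe (Carvalho et al. 2010) and the Dirichlet-Laplace prior (Bhattacharya et al. 2015). They share a standard algorithm, which draws the whole coefficient vector given its prior variances and then updates the variances given the coefficients. We call it the blocked Gibbs sampler.

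The $p$-variate Gaussian draw is widely regarded as its bottleneck. Bhattacharya et al. (2016), Biswas, Mackey and Meng (2022) and Nishimura and Suchard (2023a) made the cost of that draw linear in $p$. Narisetty, Shen and He (2019) changed the chain instead. Their Skinny Gibbs sampler draws the inactive coefficients independently of the data, and makes up for this when it updates the inclusion indicators. They proved that its stationary distribution is strongly selection consistent.

Now that exact draws are cheap, one may ask whether changing the chain has any remaining advantage. One may also hope that a well-designed prior would make the blocked sampler both consistent and scalable. Both questions concern the number of iterations.

We answer them for logistic regression with independent Gaussian covariates. Write $\kappa=nb^2$, where $b$ is the size of the weakest active coefficient.

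- For every design $X$, a blocked draw of moderate size can be simulated from about $n$ products $u\mapsto Xu$ (Theorem 3.3). The usual formula for the draw contains the transpose $X'$, but a derivative-free method can reproduce its output.

- Consequently, no procedure built on such draws locates the weakest variable in $o\{p/(n\kappa\log^2p)\}$ iterations (Theorems 3.4 and 3.5). This includes cold-started blocked Gibbs samplers for all Gaussian mixture priors, with a mild restriction under data augmentation. If the posterior finds the variable, the chain is still at total variation distance close to one from it.

- Suppose the prior has independent, identically distributed coordinates and effective model size $k_n$. If the posterior detects the variable, the data-augmented chain has autocorrelation close to one at all lags $o\{p/(\kappa k_n)\}$, even at stationarity (Theorem 3.6).

- Under Condition 3.7, which allows the default tuning of Narisetty et al. (2019), Skinny Gibbs with Pólya-Gamma variables moves from the empty model to the true model in $O(\log p)$ sweeps (Theorem 3.8).

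Section 2 describes the samplers. Section 3 states the results and compares them with earlier work, and Section 4 concludes. All proofs are in the supplementary materials that follow.

## 2 Variable selection with Gaussian mixture priors

Let $X$ be the $n\times p$ design, with rows $x_i$ and columns $X_j$. We code the responses as $y_i\in\{-1,1\}$. They are independent given $X$, with
$$P(y_i\mid X)=F(y_ix_i\beta_0),\qquad F(u)=e^u/(1+e^u).$$
The true model is the support $t$ of $\beta_0$, and $s=|t|$.

### 2.1 Prior specification

We consider all priors of the form
$$\lambda\sim\Pi,\qquad \beta\mid\lambda\sim N\{0,D(\lambda)\}.\tag{1}$$
The hyperparameter $\lambda$ may take values in any space, and the probability distribution $\Pi$ may depend on $n$ and $p$. The matrix $D(\lambda)$ is positive semidefinite and need not be diagonal.

In Narisetty et al. (2019), $\lambda$ is a vector $Z$ of independent Bernoulli$(q)$ indicators. The matrix $D$ is diagonal, with $D_{jj}=\tau_1^2$ if $Z_j=1$ and $D_{jj}=\tau_0^2$ otherwise.

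### 2.2 Blocked Gibbs sampler

Data augmentation uses a representation
$$F(y_i\eta)=\int \exp\{-W_i(Y_i-\eta)^2/2\}\,m_i(dY_i,dW_i).\tag{2}$$
We treat the two standard choices.

- In the scale mixture of Holmes and Held (2006), $m_i=(W_i/2\pi)^{1/2}\,1\{y_iY_i>0\}\,dY_i\,g(dW_i)$. Under $g$, the variable $W_i^{-1/2}/2$ has the Kolmogorov-Smirnov distribution.
- In the scheme of Polson et al. (2013), $Y_i=y_i/(2W_i)$, and $m_i$ is $e^{1/(8W_i)}/2$ times the Pólya-Gamma distribution $PG(1,0)$.

Write $W=\mathrm{Diag}(W_1,\dots,W_n)$. One iteration of the *augmented blocked sampler* has three steps.

1. Draw $\beta$ from its Gaussian conditional distribution given $(\lambda,Y,W)$.
2. Update $\lambda$ by any Markov kernel that depends only on $(\lambda,\beta)$ and preserves the prior conditional distribution of $\lambda$ given $\beta$.
3. Draw $(Y,W)$ given $\beta$, either jointly or from the two full conditionals in turn. This step uses $X$ only through $X\beta$.

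The *exact blocked sampler* has no latent variables. It draws $\beta$ from its posterior given $\lambda$ and then performs step 2.

### 2.3 Skinny Gibbs algorithm

We use the Pólya-Gamma form of Skinny Gibbs. Let $A=\{j:Z_j=1\}$ and $\rho=q\tau_0/\{(1-q)\tau_1\}$. A sweep consists of the following steps.

(a) Draw $\beta_A\sim N(V_A^{-1}X_A'y/2,\,V_A^{-1})$, where $V_A=X_A'WX_A+\tau_1^{-2}I$. For $j\notin A$, draw $\beta_j\sim N\{0,(n+\tau_0^{-2})^{-1}\}$ independently.

(b) For $j=1,\dots,p$, redraw $Z_j$ with odds
$$O_j=\rho\exp\Big\{\beta_jS_j+\tfrac12\beta_j^2\big(\tau_0^{-2}-\tau_1^{-2}+n-X_j'WX_j\big)\Big\}.\tag{3}$$
Here $S_j=X_j'(y/2-WX_{C_j}\beta_{C_j})$, and $C_j$ is the current active set without $j$.

(c) With the updated $A$, draw $W_i\sim PG(1,x_{iA}\beta_A)$ independently.

Narisetty et al. (2019) standardize the columns so that $X_j'X_j=n$, and we keep the constant $n$ in (a) and (b). A sweep costs $O(np)$ when $|A|\le\min(n,\sqrt p)$.

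## 3 Theoretical results

**Notations.** The letter $C$ denotes a constant that may change between appearances. The pseudoinverse of $K$ is $K^+$. Limits are taken as $n\to\infty$. Unless stated otherwise, probabilities include the randomness of both the data and the algorithm.

**Condition 3.1** (On Dimension). *$n\le p$ and $\log p\le n$.*

**Condition 3.2** (On Design and True Model). *The entries of $X$ are independent $N(0,1)$. The nonzero coefficients are given numbers $b_1,\dots,b_s$, with $1\le s\le p/2$. They are placed at uniformly random distinct positions, independently of $X$. The smallest in absolute value is $b_s$, and $J$ is its position. With $b=|b_s|$ and $\kappa=nb^2$, we have $1\le\kappa\le n$.*

We first isolate the operation common to all blocked samplers. A *blocked draw* takes a covariance matrix $D$ and a convex function $\Phi:\mathbb R^n\to\mathbb R$. It returns $(\beta,X\beta)$, where
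$$\beta\sim Q(d\beta)\propto e^{-\Phi(X\beta)}\,N(d\beta;0,D).$$
The *size* of the draw is
$$R=(X\beta)'(XDX')^+(X\beta).$$
Under the prior $N(0,D)$, the size is chi-squared with at most $n$ degrees of freedom. We will show that it is $O(n\log p)$ throughout the Gibbs runs that we study.

**Theorem 3.3.** *Assume Condition 3.1, let $n$ be large, and let $n\le B\le p$. There is a randomized procedure that is given $(D,\Phi,B)$, accesses $X$ only through at most $CB\log p$ products $u\mapsto Xu$, and returns a pair $(\beta,X\beta)$ with the following property. For every matrix $X$ and every measurable set $\mathcal A$,*
$$P(\beta\in\mathcal A)\ge Q(\mathcal A\cap\{R\le B\})-p^{-2}.$$
*The constant $C$ is absolute.*

Only the number of products matters in this theorem. The procedure is a device for proving lower bounds, and its other computations are unrestricted.

A *blocked procedure* is any randomized algorithm that knows $y$ and accesses $X$ through blocked draws. It may choose each $(D,\Phi)$ using everything it has seen so far. It may also be told the values $b_1,\dots,b_s$, and the positions and columns of all active variables other than $J$.

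**Theorem 3.4.** *Assume Conditions 3.1 and 3.2, and let $n$ be large. Suppose a blocked procedure makes $T$ draws, with sizes $R_1,\dots,R_T$, and outputs a set $\hat S$ of at most $\ell$ variables. Then, for every $B\ge n$,*
$$P\Big(J\in\hat S,\ \max_kR_k\le B\Big)\le\frac{2\ell+1}{p}+C\Big(\frac{TB\kappa\log p}{p}\Big)^{1/2},$$
*where $C$ is absolute.*

The theorem allows multiple chains, tempered likelihoods and hyperparameters adapted from past draws. Our main result applies it to the Gibbs samplers of Section 2.2.

**Theorem 3.5.** *Assume Conditions 3.1 and 3.2, take any prior of the form (1), and consider either of the following chains.*

*(a) The exact blocked sampler, started from any $\lambda$ chosen without access to $X$ or $J$.*

*(b) The augmented blocked sampler, started with $(Y,W)$ drawn given $\beta=0$ and with $\lambda\sim\nu$. Here $\nu$ does not depend on the data or on $J$, $d\nu/d\Pi\le e^n$, and $\nu\{\mathrm{tr}\,D(\lambda)\le p^a\}\to1$ for some constant $a$.*

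*Suppose that the number of iterations satisfies*
$$T=o\Big(\frac{p}{n\kappa\log^2p}\Big).\tag{4}$$
*Then $P(J\in\hat S)\to0$ for every set $\hat S$ of at most $\ell=o(p)$ variables computed from the first $T$ states.*

*In particular, suppose a rule $S(\lambda,\beta)$ selects at most $\ell=o(p)$ variables and the posterior probability of $J\in S(\lambda,\beta)$ tends to one in probability. Then, given the data, the total variation distance between the $T$-th state and the posterior tends to one in probability.*

The last assumption is weak. It follows from strong selection consistency when $s=o(p)$. It also holds whenever the posterior ranks $|\beta_J|$ among the largest $o(p)$ coefficients. In (b), one may start from the prior, or from the empty model when its prior probability is at least $e^{-n}$.

For sparse priors, a separate argument gives a bound that is nearly linear in $p$ and does not involve a starting point. Let $\pi$ be the posterior of $(\lambda,\beta,Y,W)$, and let $\pi^0$ be the same posterior with column $J$ replaced by zero. Define
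$$\epsilon_n=\mathbb E\int\min(1,n\kappa\beta_J^2)\,d\pi^0 .$$
If the coefficients are independent under the prior, $\epsilon_n$ is simply a prior expectation.

**Theorem 3.6.** *Assume Conditions 3.1 and 3.2, and let $(\Theta_k)$ be the augmented blocked sampler in stationarity. There are a function $f\in L^2(\pi)$ and a number $H\ge0$, both depending on the data and $J$, such that $\mathbb EH\le C\epsilon_n$ and, for all $T$,*
$$\mathrm{Corr}\{f(\Theta_0),f(\Theta_T)\mid X,y\}\ge1-\frac{\sqrt{TH}}{\|\pi-\pi^0\|_{TV}}.$$
*If $\pi(|\beta_J|>b/2)$ is bounded away from zero in probability and $T\epsilon_n\to0$, this correlation tends to one in probability.*

*Remark 1* (Examples). For independent, identically distributed coefficients, define the effective model size by $k_n=\sum_j\mathbb E\min(1,n\beta_j^2)$ under the prior. Then $\epsilon_n\le\kappa k_n/p$. For the spike and slab prior, $\epsilon_n\le q+n\kappa\tau_0^2$. For the horseshoe with fixed global scale $\tau$, $\epsilon_n\le2\tau\sqrt{n\kappa}$. Thus $\tau=1/(p\sqrt n)$ gives autocorrelation near one at all lags $o(p/\sqrt\kappa)$.

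A wide spike, such as $\tau_0^2=1/n$, makes Theorem 3.6 uninformative. Theorem 3.5 shows that widening the spike does not remove the obstacle.

We now turn to Skinny Gibbs.

**Condition 3.7** (On Signal Strength and Tuning). *For some constants $a,\delta>0$,*
$$p\le n^a,\qquad \kappa\ge\log^4p,\qquad\|\beta_0\|_1\le n^{-1/4},$$
$$1/\log p\le n\tau_0^2\le1,\qquad\tau_1\ge1,\qquad p^{-a}\le\rho\le p^{-2-\delta}.$$

The second line is met by the default tuning of Narisetty et al. (2019), for which $\tau_0^2=1/n$, $\tau_1^2=\max\{p^{2.1}/(100n),1\}$ and $q$ is of order $(\log n)/p$.

**Theorem 3.8.** *Assume Conditions 3.1, 3.2 and 3.7. Start the sampler of Section 2.3 from $Z=0$ and $W_i\sim PG(1,0)$. With probability tending to one, $Z=t$ after every sweep numbered from $\lceil3\log p\rceil$ to $p$.*

*Remark 2* (Computational complexity). Fix $s$, let $p=n^a$ with $a>1$, and let each active coefficient equal $n^{-1/2}\log^2p$. Skinny Gibbs finds the true model in $O(np\log p)$ operations. Every chain in Theorem 3.5 needs at least order $p/(n\log^6p)$ iterations. If it reads $X$ once per iteration, it needs at least order $p^2/\log^6p$ operations.

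Skinny Gibbs escapes the bound in step (b), where the inner product of each column with the residual enters the inclusion odds directly.

*Remark 3* (Sharpness). Under Condition 3.7, Theorem 3.4 is sharp up to logarithms. Take $D=I/p$ and $\Phi(\eta)=-y'\eta$. The draws are then $N(X'y/p,I/p)$, and with high probability the first $p$ of them have size $O(n)$. Their average, multiplied by $p/\sqrt n$, equals
$$X'y/\sqrt n+\{p/(nT)\}^{1/2}N(0,I).$$
By (9) in Part E, its $s$ largest entries in absolute value identify $t$ once $Tn\kappa/(p\log p)\to\infty$.

*Remark 4* (Linear regression). Theorems 3.4 and 3.5(a) also hold for the Gaussian linear model with known unit error variance and bounded $\|\beta_0\|_2$. The changes are given in Parts B and C.

*Remark 5* (Scope). The lower bounds do not cover algorithms that use $X$ in other ways. These include gradient-based samplers and hyperparameter updates with $\beta$ integrated out, as in Johndrow et al. (2020) and Chin et al. (2026). Theorem 3.5 also excludes starts obtained by screening or by the Lasso. Theorem 3.8 concerns the selected model and is not a bound on the mixing time of the full Skinny Gibbs state.

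### 3.1 Comparisons with existing results

Geometric ergodicity is known for several blocked samplers (Khare and Hobert 2013; Johndrow et al. 2020; Nishimura and Suchard 2023b). Biswas, Bhattacharya, Jacob and Johndrow (2022) assess convergence in high dimensions through couplings. These results treat particular families of priors and bound the convergence time from above.

Centered parametrizations are known to mix slowly when the data are weakly informative (Papaspiliopoulos et al. 2007), and Theorem 3.6 is a quantitative instance of that principle. Other work identifies slowdowns due to the error variance (Rajaratnam and Sparks 2015) or to data augmentation (Johndrow et al. 2019; Ascolani and Zanella 2025). Neither mechanism is present in Theorem 3.5(a). We know of no earlier lower bound that holds across all priors of the form (1).

Polynomial-time guarantees for point-mass priors in linear regression are given by Yang et al. (2016) and Kumar et al. (2025, 2026). Their algorithms are not blocked procedures. Skinny Gibbs is related to the pseudo-prior method of Carlin and Chib (1995). Atchadé and Wang (2021) observed that a pseudo-prior draw of order $n^{-1/2}$ activates a strong variable whenever it has the correct sign, and they analyzed a related sampler in linear regression. Our proof of Theorem 3.8 uses this observation.

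The simulation in Theorem 3.3 combines prior draws with coefficients on a sphere, an idea familiar from elliptical slice sampling (Murray et al. 2010). The information bound in Part B follows the averaging strategy used for adaptive sensing (Arias-Castro et al. 2013) and derivative-free optimization (Duchi et al. 2015). The new step is the reduction of blocked Gibbs sampling to that setting.

## 4 Conclusion

For logistic regression with independent Gaussian covariates and weak signals, cheap iterations do not make the blocked Gibbs sampler scalable. Each blocked draw supplies about as much information as $n$ products with the design matrix, whatever the Gaussian mixture prior. Locating a variable requires about $p/\kappa$ such products.

The modification of Narisetty et al. (2019) was designed to reduce the cost of an iteration. In the setting of Remark 2, it also reduces the number of iterations from nearly $p/n$ or more to $O(\log p)$. Extending the lower bound to correlated designs and to collapsed updates of a global scale remains open.

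## Supplementary materials

We use three standard facts.

**(F1)** Let $\mu\propto e^{-V}$ on a convex subset of $\mathbb R^d$, with $V(x)-\alpha\|x\|^2/2$ convex. If $\log(d\mu'/d\mu)$ is $L$-Lipschitz, then
$$\tfrac\alpha2\,\mathcal W_2^2(\mu',\mu)\le KL(\mu'\|\mu)\le L^2/(2\alpha),$$
where $\mathcal W_2$ is the Wasserstein distance. For $L$-Lipschitz $h$, we have $\log\int e^hd\mu\le\int h\,d\mu+L^2/(2\alpha)$ and $\mathrm{Var}_\mu h\le L^2/\alpha$ (Bobkov and Ledoux 2000). The mean squared distance to the mode is at most $d/\alpha$.

**(F2)** Let $G$ be a $d\times M$ standard Gaussian matrix with $M>d$. Then $GG'$ has density proportional to $\det(V)^{(M-d-1)/2}e^{-\mathrm{tr}V/2}$ on positive definite matrices. Except with probability $2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt d+u$ of $\sqrt M$.

**(F3)** A polynomial $\Delta$ of degree at most two in Gaussian variables satisfies $\|\Delta\|_{L^r}\le(r-1)\|\Delta\|_{L^2}$ for $r\ge2$ (Janson 1997).

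### Part A: Proof of Theorem 3.3

Let $K=XDX'$, $d=\mathrm{rank}(K)$ and $M=\lceil1024B\rceil$. A *batch* consists of a $p\times M$ matrix $U$ with independent $N(0,D)$ columns, together with $G=XU$. It costs $M$ products.

The columns of $G$ are independent $N(0,K)$, so the first batch reveals the range of $K$ almost surely. If $d=0$, return a prior draw. Otherwise, all densities and inverses below are taken on this range.

The procedure does not know $K$, but its steps do not depend on the choice of linear coordinates on the range. For the analysis we may therefore take $K=I_d$, so that $R=\|\eta\|^2$ with $\eta=X\beta$.

Call a batch *good* if $(M/2)I\preceq GG'\preceq2MI$. By (F2) with $u=\sqrt M/4$, a batch fails to be good with probability at most $2e^{-M/32}\le p^{-4}$.

**Step 1: truncation.** From the first batch $G_0$, form
$$\mathcal K=\{\eta:M\eta'(G_0G_0')^{-1}\eta\le2B\}.$$
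Condition on a good $G_0$. Then
$$\{\|\eta\|^2\le B\}\subset\mathcal K\subset\{\|\eta\|^2\le4B\}.$$
Let $\mu$ have density proportional to $\exp\{-\|\eta\|^2/2-\Phi(\eta)\}1_{\mathcal K}(\eta)$. This is the law of $X\beta$ under $Q(\cdot\mid X\beta\in\mathcal K)$.

**Step 2: sampling $\mu$ without knowing $K$.** Start from $\eta=0$ and repeat the following transition $N_0=\lceil6\log p\rceil$ times. Take a fresh batch, set $S=\eta\eta'+GG'$, and replace $\eta$ by a draw from
$$\mu_S(dx)\propto e^{-\Phi(x)}\,(1-x'S^{-1}x)_+^{h}\,1_{\mathcal K}(x)\,dx,\qquad h=(M-d-1)/2.$$

This transition preserves $\mu$. Indeed, if $\eta\sim\mu$, then by (F2) the joint density of $(\eta,S)$ on $\{S\succ\eta\eta'\}$ is proportional to
$$e^{-\Phi(\eta)-\|\eta\|^2/2}\,1_{\mathcal K}(\eta)\,\det(S-\eta\eta')^{h}\,e^{-\mathrm{tr}(S-\eta\eta')/2}.$$
The terms in $\|\eta\|^2$ cancel, and $\det(S-\eta\eta')=\det(S)(1-\eta'S^{-1}\eta)$. Hence $\mu_S$ is the conditional law of $\eta$ given $S$.

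We next show that the transition contracts. Take $\eta,\tilde\eta\in\mathcal K$ and a common good batch, giving $S$ and $\tilde S$. Both matrices lie between $(M/2)I$ and $3MI$. For $x\in\mathcal K$, we have $x'S^{-1}x\le8B/M\le1/2$.

On $\mathcal K$, the function $V_S(x)=-h\log(1-x'S^{-1}x)$ therefore satisfies
$$\nabla V_S(x)=\frac{2hS^{-1}x}{1-x'S^{-1}x},\qquad\nabla^2V_S(x)\succeq2hS^{-1}\succeq\tfrac14I.$$
Since $\|S-\tilde S\|\le4\sqrt B\|\eta-\tilde\eta\|$, we have
$$e:=\|S^{-1}-\tilde S^{-1}\|\le16\sqrt B\,\|\eta-\tilde\eta\|/M^2.$$
Bounding the changes in the numerator and the denominator separately gives, on $\mathcal K$,
$$\|\nabla V_S-\nabla V_{\tilde S}\|\le M\Big(4\sqrt B\,e+\frac{4\sqrt B}{M}\,16Be\Big)\le8M\sqrt B\,e\le\tfrac18\|\eta-\tilde\eta\|.$$
The function $\Phi$ cancels from $d\mu_{\tilde S}/d\mu_S$. Thus (F1) with $\alpha=1/4$ and Pinsker's inequality give
$$\mathcal W_2(\mu_S,\mu_{\tilde S})\le\tfrac12\|\eta-\tilde\eta\|,\qquad\|\mu_S-\mu_{\tilde S}\|_{TV}\le\tfrac18\|\eta-\tilde\eta\|.\tag{5}$$

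Run a stationary copy with the same batches. The initial distance is at most $2\sqrt B$. Use the first bound in (5) for $N_0-1$ transitions and the second bound for the last one. The law of the final $\eta$ is then within $N_0p^{-4}+\sqrt B\,2^{-N_0}$ of $\mu$ in total variation.

**Step 3: recovering $\beta$.** Take one more batch $(U,G)$. If it is good, the minimum-norm solution of $Gc=\eta$ has $\|c\|^2\le8B/M<1$. Since $M>d$, we can add a vector from the kernel of $G$ to make $\|c\|=1$, using only $(G,\eta)$. Return $\beta=Uc$, for which $X\beta=\eta$. If no such $c$ exists, return zero.

By Gaussian regression, $U=DX'K^+G+U_\perp$. Here $U_\perp$ is independent of $(G,\eta)$ and has independent $N(0,D-DX'K^+XD)$ columns. Because $c$ is a unit vector determined by $(G,\eta)$,
$$\beta\mid(G,\eta)\sim N(DX'K^+\eta,\;D-DX'K^+XD).$$
This is the conditional law of $\beta$ given $X\beta=\eta$ under $N(0,D)$, and hence also under $Q$.

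Given a good $G_0$, the output therefore approximates $Q(\cdot\mid X\beta\in\mathcal K)$, which dominates $Q(\cdot\cap\{R\le B\})$. The total error is at most
$$(N_0+2)p^{-4}+\sqrt B\,2^{-N_0}\le p^{-2}.$$
The procedure uses $(N_0+2)M$ products. $\square$

### Part B: Proof of Theorem 3.4

Condition on the positions and columns of the active variables other than $J$. Their contribution to the linear predictor is a known vector $o$. The remaining columns form a standard Gaussian matrix $G$ with $p'=p-s+1\ge p/2$ columns, among which $J$ is uniform. A product with $X$ can be computed from one product with $G$.

**Lemma B.1.** *Suppose an algorithm sees $y$, makes at most $N$ adaptive products $u\mapsto Gu$, and outputs a set $\hat S$ with $|\hat S|\le\ell$. Then*
$$P(J\in\hat S)\le\ell/p'+\{N\kappa/(4p')\}^{1/2}.$$

*Proof.* Fix the internal randomness of the algorithm. We may assume that $N\le p'$ and that the queries $u_1,\dots,u_N$ are orthonormal. Write $g_k=Gu_k$.

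Let $F_v(x)=\mathbb EF(x+\sqrt v\,\zeta)$, where $\zeta\sim N(0,1)$. Since $0\le F'\le F$, the function $\log F_v$ is 1-Lipschitz.

Let $P_j$ be the law of $(G,y)$ given $J=j$. Let $P_*$ be the law under which $G$ is independent of $y$, and the $y_i$ are independent with probabilities $F_{b^2}(y_io_i)$. Under $P_*$, given $y$ and the first $k$ answers, the restriction of $G$ to the orthogonal complement of the queries remains standard Gaussian. In particular, each $g_k$ is $N(0,I_n)$ given the past.

Put $a_k=b_su_{kj}$ and $v_k=b^2-\sum_{l\le k}a_l^2$. Integrating out the unqueried part of $G$ shows that the likelihood ratio of $P_j$ to $P_*$ for $(y,g_1,\dots,g_k)$ is
$$\Lambda_k=\prod_{i=1}^n\frac{F_{v_k}\{y_i(o_i+\sum_{l\le k}a_lg_{li})\}}{F_{b^2}(y_io_i)}.$$
This is a $P_*$-martingale with $\Lambda_0=1$. Given the past, $\log\Lambda_k$ is a $|a_k|\sqrt n$-Lipschitz function of $g_k$. By (F1),
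$$\log\Lambda_{k-1}=\log\mathbb E_*(\Lambda_k\mid\text{past})\le\mathbb E_*(\log\Lambda_k\mid\text{past})+na_k^2/2.\tag{6}$$
For the laws of everything the algorithm observes, it follows that
$$KL(P_*\|P_j)\le\frac\kappa2\,\mathbb E_*\sum_ku_{kj}^2 .$$
The average of the right side over $j$ is $N\kappa/(2p')$. The average of $P_*(j\in\hat S)$ is at most $\ell/p'$. Pinsker's and Jensen's inequalities finish the proof. $\square$

If $TB>p$, Theorem 3.4 is trivial. Otherwise, replace each blocked draw by the procedure of Theorem 3.3. The resulting algorithm uses at most $CTB\log p$ products.

The inequality in Theorem 3.3 extends from indicators to all $[0,1]$-valued functions by integrating over level sets. Backward induction over the $T$ draws then gives, for all fixed data,
$$P_{\rm simulated}(J\in\hat S)\ge P\Big(J\in\hat S,\ \max_kR_k\le B\Big)-Tp^{-2}.$$
Average over the data and apply Lemma B.1. $\square$

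*The linear model.* Under $P_*$, take $y\sim N\{o,(1+b^2)I\}$. The numerator of $\Lambda_k$ becomes the $N\{0,(1+v_k)I\}$ density at $r_k=y-o-\sum_{l\le k}a_lg_l$. Direct calculation replaces the last term of (6) by $a_k^2(n+\|r_{k-1}\|^2)/2$.

The sums $\sum_{l\le k}a_lg_l$ can be realized as values of an $n$-dimensional Brownian motion at times at most $b^2\le1$. Gaussian concentration therefore gives $\mathbb E_*(\max_k\|r_k\|^2-Cn)_+\le e^{-n}$ for a large absolute $C$. The average divergence is then at most $CN\kappa/p'+b^2e^{-n}\le CN\kappa/p'$, and the rest of the proof is unchanged.

### Part C: Proof of Theorem 3.5

Both chains are blocked procedures. By Theorem 3.4 and (4), it suffices to show that $\max_{k\le p}R_k\le Cn\log p$ with probability tending to one.

**(a)** Here $\Phi(\eta)=-\sum_i\log F(y_i\eta_i)$, so $\Phi\ge0$ and $\Phi(0)=n\log2$. In coordinates where $XDX'$ is the identity on its range, $\eta=X\beta$ has density proportional to $\exp\{-\|\eta\|^2/2-\Phi(\eta)\}$.

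Comparison with $\eta=0$ shows that the mode has squared norm at most $2\Phi(0)$. By (F1),
$$P\big(\|\eta\|>\sqrt{2\Phi(0)}+3\sqrt n\big)\le e^{-2n}\le p^{-2}$$
for every $D$ and $X$. Hence the first $p$ sizes are all at most $18n$, except with probability $1/p$.

In the linear model, $\Phi(0)=\|y\|^2/2\le Cn$ with probability tending to one, and the same argument applies.

**(b)** Fix the data and write $m=\prod_im_i$. Every step of the chain preserves the unnormalized posterior
$$\tilde\pi=\Pi(d\lambda)\,N\{d\beta;0,D(\lambda)\}\,e^{-(Y-X\beta)'W(Y-X\beta)/2}\,m(dY,dW).$$
By (2), its $(\lambda,\beta)$-marginal is the prior times a likelihood bounded by one. Therefore
$$\tilde\pi(R>B)\le P(\chi^2_n>B)\le2^{n/2}e^{-B/4}.\tag{7}$$

With $K=XD(\lambda)X'$, the $(\lambda,Y,W)$-marginal of $\tilde\pi$ is
$$\Pi(d\lambda)\det(I+WK)^{-1/2}e^{-Y'(K+W^{-1})^{-1}Y/2}\,m(dY,dW).$$
The initial law is $\nu(d\lambda)\,2^ne^{-Y'WY/2}\,m(dY,dW)$. Since $(K+W^{-1})^{-1}\preceq W$, its density with respect to this marginal is at most $(2e)^n\det(I+WK)^{1/2}$.

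The initial $W_i$ have bounded means, as verified in Part D. With probability tending to one, we therefore have $\max_iW_i\le p^2$, $\|X\|^2\le p^3$ and $\mathrm{tr}\,D\le p^a$. On this event the density is at most $p^{Cn}$.

Restricted to this event, the law of the state after the first draw of $\beta$ is thus at most $p^{Cn}\tilde\pi$. Invariance preserves this bound at all later steps. By (7), the probability that the event holds and one of the first $p$ sizes exceeds $B$ is at most
$$p^{Cn+1}\,2^{n/2}e^{-B/4}.$$
This tends to zero when $B$ is a sufficiently large multiple of $n\log p$.

For the total variation statement, apply the first conclusion to $S(\lambda,\beta)$ evaluated at the $T$-th state. The event $J\in S(\lambda,\beta)$ then has probability tending to zero under the chain and to one under the posterior. $\square$

### Part D: Proof of Theorem 3.6

**Properties of the augmentations.** For both schemes there is a constant $w$ such that $\mathbb E(W_i\mid\eta,y_i)\le w$ for all $\eta$.

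For Pólya-Gamma variables, the mean is $\tanh(\eta/2)/(2\eta)\le1/4$. For the scale mixture, the conditional law of $W_i$ is $g$ reweighted by $P(\zeta\le y_i\eta\sqrt{W_i}\mid W_i)$, with $\zeta\sim N(0,1)$. This weight lies in $[1/2,1]$ if $y_i\eta\ge0$, and decreases in $W_i$ otherwise. So we may take $w=2\int W\,dg$. This is finite because the Kolmogorov-Smirnov distribution function vanishes faster than every power at zero.

Differentiating (2) shows that $U_i=W_i(Y_i-\eta)$ has conditional mean $\partial_\eta\log F(y_i\eta)$ and conditional variance $\mathbb E(W_i\mid\eta,y_i)+\partial_\eta^2\log F(y_i\eta)$. Hence
$$|\mathbb E(U_i\mid\eta,y_i)|\le1,\qquad\mathbb E(U_i^2\mid\eta,y_i)\le1+w.\tag{8}$$

**The test function.** Let $f=(d\pi^0/d\pi)^{1/2}$, which depends only on $(\beta,Y,W)$. For a $\sigma$-field $\mathcal G$, let $\mathsf A_{\mathcal G}$ be the Hellinger affinity between the conditional laws of $\pi$ and $\pi^0$ given $\mathcal G$. Factoring $f^2$ into its marginal and conditional parts gives
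$$\|f-\mathbb E_\pi(f\mid\mathcal G)\|_{L^2(\pi)}^2=\mathbb E_{\pi^0}(1-\mathsf A_{\mathcal G}^2).$$
For the trivial $\sigma$-field, this implies $\mathrm{Var}_\pi f\ge\|\pi-\pi^0\|^2_{TV}$.

Let $h_1^2$ and $h_2^2$ denote the displayed quantity for $\mathcal G=\sigma(\lambda,Y,W)$ and $\mathcal G=\sigma(\lambda,\beta)$, respectively. Set $H=h_1^2+2h_2^2$.

**Bounding $H$.** Write $x=X_J$ and $\eta^0=X\beta-\beta_Jx$. Then $d\pi/d\pi^0\propto e^{\Delta}$, where
$$\Delta=\beta_Jx'W(Y-\eta^0)-\beta_J^2\,x'Wx/2.$$

Under $\pi^0$ given $(\lambda,Y,W)$, this is a quadratic polynomial in a Gaussian vector. Let $\sigma^2$ be its conditional second moment. If $\sigma\le1/20$, then (F3) bounds $\mathbb Ee^{2|\Delta|}$ by a constant. By the Cauchy-Schwarz inequality,
$$1-\mathsf A^2=\frac{\mathrm{Var}(e^{\Delta/2})}{\mathbb Ee^\Delta}\le e^{\sigma}\,\mathbb E(\Delta^2e^{|\Delta|})\le C\sigma^2.$$
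In all cases, then, $1-\mathsf A^2\le C\min(1,\sigma^2)$. By (F3) and the Paley-Zygmund inequality, $|\Delta|\ge\sigma/2$ with probability bounded away from zero. It follows that
$$h_1^2\le C\,\mathbb E_{\pi^0}\min(1,\Delta^2).$$

By (2), the affinity between the laws of $(Y_i,W_i)$ at linear predictors $\eta$ and $\eta+u$ equals
$$\frac{F\{y_i(\eta+u/2)\}}{[F(y_i\eta)F\{y_i(\eta+u)\}]^{1/2}}\;\mathbb E\big(e^{-W_iu^2/8}\mid\eta+u/2,y_i\big).$$
Log-concavity of $F$ and Jensen's inequality bound this below by $e^{-wu^2/8}$. Hence
$$h_2^2\le\mathbb E_{\pi^0}\min(1,w\beta_J^2\|x\|^2/4).$$

The measure $\pi^0$ does not involve $x$. Given $y$, $\beta_0$ and the other columns, the entries of $x$ are independent, with densities proportional to $e^{-u^2/2}F\{y_i(o_i+b_su)\}$. Integration by parts bounds their means by $b$ in absolute value, and (F1) bounds their variances by one.

Condition also on $\beta$, and average over $x$ and over the latent variables under $\pi^0$. By (8),
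$$\mathbb E\{x'W(Y-\eta^0)\}^2\le n^2b^2+2n(1+w)\le Cn\kappa,\qquad\mathbb E(x'Wx+\|x\|^2)\le Cn.$$
Using $\min(1,u^2)\le\min(1,|u|)$ for the second term of $\Delta$, and Jensen's inequality, we obtain $\mathbb EH\le C\epsilon_n$.

**From one step to $T$ steps.** We use a telescoping argument for products of projections, as in Gao (2015). Let $\bar f=f-\mathbb E_\pi f$. Write the $T$-iteration transition operator as a product $P_1\cdots P_N$ of individual updates. Put $g_k=P_{k+1}\cdots P_N\bar f$. Then
$$\|\bar f\|^2-\langle\bar f,g_0\rangle=\sum_{k=1}^N\langle\bar f,(I-P_k)g_k\rangle.$$
An update of $\lambda$ contributes zero, because it preserves $\pi$ and leaves $f$ unchanged.

Every other $P_k$ is an orthogonal projection, so its term is at most $\|(I-P_k)\bar f\|\,\|(I-P_k)g_k\|$. The first factor equals $h_1$ for a draw of $\beta$. It is at most $h_2$ for a latent draw, since such a draw conditions on at least $(\lambda,\beta)$.

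For the second factor, $\|(I-P_k)g_k\|^2=\|g_k\|^2-\|g_{k-1}\|^2$. All updates are contractions, so these squares sum to at most $\|\bar f\|^2$. The Cauchy-Schwarz inequality bounds the whole sum by $\sqrt{TH}\,\|\bar f\|$, which proves the correlation bound.

Finally, $\mathbb E\,\pi^0(|\beta_J|>b/2)\le4\epsilon_n$ because $\kappa\ge1$. Under the last assumptions of the theorem, $\|\pi-\pi^0\|_{TV}$ is therefore bounded away from zero in probability, while $TH\to0$ in probability. $\square$

### Part E: Proof of Theorem 3.8

**The data.** Let $z_j=X_j'y/\sqrt n$. With probability tending to one, $\max_{i,j}|x_{ij}|\le3\sqrt{\log p}$, every entry of $X'X/n-I$ is at most $n^{-0.45}$ in absolute value, and
$$\max_{j\notin t}|z_j|\le\sqrt{2\log p},\qquad\sum_{j\notin t}e^{z_j^2/2}\le p\log p,\qquad z_j=\{\tfrac12+o(1)\}\sqrt n\,\beta_{0j}\ \ (j\in t).\tag{9}$$

The first two bounds in (9) hold because the inactive $z_j$ are standard normal. For the second, apply Markov's inequality after truncating at $\sqrt{2\log p}$. For the third, Stein's identity gives $\mathbb E(x_{ij}y_i)=2\beta_{0j}\mathbb EF'(x_i\beta_0)$, and $\|\beta_0\|_2\to0$. The fluctuations of $z_j$ are uniformly $O(\sqrt{\log p})=o(\sqrt\kappa)$.

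Fix such data, and note that $s\le n^{1/4}$. We follow the chain for $p$ sweeps and maintain two properties: the active set is contained in $t$, and $|\beta_j|\le2|\beta_{0j}|$ for all $j\in t$.

**The weights.** While these properties hold, the linear predictors $\eta_i$ in step (c) are $O(n^{-1/4}\sqrt{\log p})$. A $PG(1,\eta)$ variable has mean $1/4+O(\eta^2)$ and exponential tails uniformly in $\eta$. Bernstein's inequality gives
$$\max_{j,l}\big|X_j'WX_l/n-1\{j=l\}/4\big|\le n^{-0.4},\tag{10}$$
except with conditional probability $p^{-3}$. The same holds for the initial weights.

**Step (a).** By (10), the mean $m_A$ of $\beta_A$ solves $(I+\Gamma)m_A=2z_A/\sqrt n$, where the entries of $\Gamma$ are $O(n^{-0.4})$. Since $sn^{-0.4}\to0$, we have $\|m_A\|_1\le2\|\beta_0\|_1$. Therefore
$$m_j=2z_j/\sqrt n+O(n^{-0.65}).$$
All conditional variances are $O(1/n)$. Except with probability $p^{-3}$, we thus have $\beta_j=\{1+o(1)\}\beta_{0j}$ for $j\in A$, and $|\beta_j|\le3\sqrt{(\log p)/n}$ for $j\in t\setminus A$. This maintains the second property.

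**Step (b).** As long as $C_j\subset t$, (10) gives
$$S_j=\sqrt n\,\{z_j/2+O(n^{-0.15})\}.$$

*False variables stay out.* Let $j\notin t$ and $I_j=X_j'WX_j+\tau_1^{-2}$. The draw $\beta_j$ has not affected any earlier update in the sweep. Integrating (3) over it bounds the activation probability by
$$\mathbb EO_j=\rho\Big(\frac{n+\tau_0^{-2}}{I_j}\Big)^{1/2}e^{S_j^2/(2I_j)}\le C\rho\sqrt{\log p}\;e^{z_j^2/2}.$$
By (9), the sum over all $j\notin t$ and all $p$ sweeps is $O(p^{-\delta}\log^{3/2}p)=o(1)$. This maintains the first property.

*True variables enter and stay.* The coefficient of $\beta_j^2$ in (3) is nonnegative. For $j\in t$, it follows that
$$\log O_j\ge-a\log p+\{\tfrac14+o(1)\}\,n\beta_j\beta_{0j}.$$
If $j$ is active, the right side is at least $(\log^4p)/5-a\log p$. The variable is then removed with probability at most $p^{-3}$.

If $j$ is inactive, $\sqrt n\beta_j$ is centered Gaussian with variance at least $1/(2\log p)$. With probability $1/2-o(1)$, it has the sign of $\beta_{0j}$ and magnitude at least $(\log p)^{-3/4}$. In that case
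$$\log O_j\ge(\log p)^{5/4}/5-a\log p\to\infty.$$
Each missing true variable therefore enters with conditional probability at least $1/3$ per sweep.

The exceptional events above have total probability $o(1)$ over $p$ sweeps. Apart from them, the probability that a true variable is still missing after $\lceil3\log p\rceil$ sweeps is at most $s(2/3)^{3\log p}\to0$. $\square$
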